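# Which Equilibrium Selection Rules Lift to Stochastic Games? A Converse to Shapley's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent actor–critic framework selects equilibria in finite-horizon stochastic games by running a normal-form rule on the $Q$-values of each state. We determine which rules still select when there is no last stage. Consider any rule that commutes with adding constants to the agents' payoffs. We prove that it has at most one self-consistent value function in every finite discounted game if and only if it is a triangular system of scalar monotone operators in suitable linear payoff coordinates. No continuity is assumed.

For rules that are constant on the cells of a hyperplane arrangement, which include all three rules of that framework, we obtain a dichotomy. Either the rule solves a max–min problem for one weighted sum of payoffs, or it simulates Boolean networks at every discount factor. In the second case, some games have exponentially many selected policies, and approximating the selected value at a horizon given in binary is PSPACE-hard. Log-linear learning and the Pradelski–Young rule are of the second kind. The Marden–Young–Pao rule is of the first kind. With observed joint actions and a known or consistently estimated transition kernel, it asymptotically learns a nearly welfare-optimal policy in every discounted general-sum game.

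## 1 Introduction

Stochastic games (SGs) [2] are the standard model for multi-agent reinforcement learning. They usually have many equilibria of very different quality, so a convergence guarantee says little unless it also identifies the limit.

In normal-form games, stochastic stability [3] provides such an identification. Log-linear learning selects potential maximizers [4]. The rule of Marden, Young and Pao selects welfare maximizers [5], and the rule of Pradelski and Young selects the best pure Nash equilibrium [6]. Zhang, Zardini, Ozdaglar, Shamma and Li [1] carry these rules to finite-horizon SGs. In their framework a critic learns $Q$-values, and an actor at each state treats them as a normal-form game.

With a finite horizon, any rule that breaks its ties gives a single answer, because the last stage anchors the recursion. A continuing task has no such anchor. The rule may then be consistent with many policies, and its finite-horizon answer may depend entirely on the horizon. We ask exactly which rules avoid this problem.

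Sufficient conditions are classical. Shapley's contraction argument applies to every nonexpansive scalar backup [7]. It underlies Friend-or-Foe Q-learning [8], Coco-Q [9], lexicographic reinforcement learning [10] and logit-Q learning in teams [11].

The negative results we know concern particular rules or classes of rules. The Boltzmann backup can have several fixed points [7, 12], equilibrium-based value iteration can cycle [13], and a folk theorem survives a stage-wise robustness refinement [14]. Selection methods that compare whole policies [15, 16] lie outside the state-wise framework. We know of no earlier necessary and sufficient condition for general multi-agent rules.

**Our contributions.** Throughout, rules are assumed to commute with payoff shifts.

- **A characterization.** A rule has at most one solution in every discounted SG exactly when Shapley's argument applies to it one coordinate at a time. We also identify all possible differences between solutions (Theorem 1).
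- **A dichotomy.** Every polyhedral selection is either a max–min rule for one weighted welfare or is computationally universal (Theorem 2).
- **Consequences for design.** Uniqueness in all games is incompatible with playing dominant actions. Combined with unanimity, it forces the rule to be weighted utilitarian (Corollaries 1 and 2).
- **Learning.** We prove convergence and trapping results for the stationary actor–critic algorithm. These give near-optimal welfare in discounted general-sum SGs (Theorem 3 and Corollary 3).

## 2 Problem Settings and Preliminaries

### 2.1 The stochastic game model

Fix $n\ge2$ agents and a finite joint action set $A=A_1\times\dots\times A_n$ with all $|A_i|\ge2$. A normal-form game is a map $u:A\to\mathbb R^n$. For $c,\lambda\in\mathbb R^n$ and $p\in\Delta(A)$, write
$$(u+c)(a)=u(a)+c,\qquad (\lambda u)(a)=\lambda\cdot u(a),\qquad \langle p,u\rangle=\sum_a p(a)u(a).$$
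We call $u+c$ a *shift* of $u$. Unmarked norms are maximum norms.

An SG consists of a finite state set $S$, a transition kernel $P$, rewards $r:S\times A\to\mathbb R^n$ and a discount factor $\gamma\in(0,1)$. A continuation value $V:S\to\mathbb R^n$ defines a normal-form game $Q^V(s)$ at each state by
$$Q^V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$
The discounted value of a stationary policy $\pi:S\to\Delta(A)$ is denoted $V^\pi$.

**Definition 1 (Rule and solution).** A *rule* is a nonempty set $\mathcal R$ of pairs $(u,v)$, with $u$ a normal-form game and $v\in\mathbb R^n$, such that
$$(u,v)\in\mathcal R\ \Longrightarrow\ (u+c,v+c)\in\mathcal R\quad\text{for all }c\in\mathbb R^n.$$
A *solution* of an SG is a $V$ with $(Q^V(s),V(s))\in\mathcal R$ for all $s$. The rule is *decisive* if every SG has at most one solution.

The pair $(u,v)$ means that the rule may assign the payoff vector $v$ to the game $u$. A rule can be discontinuous, set-valued, or undefined on some games.

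When $\mathcal R$ is the graph of a function $F$, define *backward induction* by
$$V_0=0,\qquad V_{k+1}=TV_k,\qquad (TV)(s)=F(Q^V(s)).\tag{1}$$
Thus $V_H$ is the value selected with $H$ stages to go. This is the recursion behind the main theorem of [1], with discounting inserted.

### 2.2 Informal statement of the main result

Suppose that some weighted sum $\lambda\cdot v$ of the selected payoffs is a monotone function of the weighted game $\lambda u$ alone. Then $\lambda\cdot V$ obeys a scalar Bellman equation, which has at most one solution. With that quantity fixed, a second weighted sum may obey its own Bellman equation, and so on.

Our main result says that this is the only way for a rule to be decisive. Table 1 gives the outcome for the three rules used in [1].

*Table 1: Selection over all discounted general-sum SGs.*

| Learning rule | Normal-form selection | Long-horizon behavior |
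|---|---|---|
| Log-linear [4] | Potential maximizer, in potential games | Not decisive; PSPACE-hard |
| Marden–Young–Pao [5] | Welfare maximizer | Decisive; optimal welfare |
| Pradelski–Young [6] | Best pure equilibrium, if one exists | Not decisive; PSPACE-hard |

### 2.3 Equilibrium selection for normal-form games

A *learning rule* is a family of Markov kernels $K^\epsilon(\cdot|z;u)$ on a finite set of pairs $z=(a,\xi)$. Here $\xi$ is a hidden variable and $\epsilon$ is the mistake rate. Each kernel is assumed to have a single recurrent class.

Let $\mu^\epsilon(u)\in\Delta(A)$ be the stationary law of the action, and put $F^\epsilon(u)=\langle\mu^\epsilon(u),u\rangle$. The *selection* is $\mu(u)=\lim_{\epsilon\to0}\mu^\epsilon(u)$. A game is *regular* if, on some neighborhood of it, the kernels are continuous in $u$ and $\mu^\epsilon$ converges uniformly to a constant.

Some learning rules need bounded payoffs. On games with $\|u\|\le B$ we apply them to $\bar u=\frac12+\frac{u}{4B}$. The selections below do not depend on $B$.

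**Example 1 (Log-linear learning [4]).** A uniformly drawn agent $i$ chooses $a_i'$ with probability proportional to $\epsilon^{-u_i(a_i',a_{-i})}$.

**Example 2 (The rule of [5], in the joint-action form used in [1]).** Each agent is content or discontent, and $c\ge n$ is a constant.

- A discontent agent picks an action uniformly. A content agent repeats its action with probability $1-\epsilon^c$, and otherwise picks another action uniformly.
- A content agent stays content if the joint action is unchanged. In every other case, agent $i$ becomes content with probability $\epsilon^{1-\bar u_i(a)}$, where $a$ is the new joint action, and discontent otherwise.

**Example 3 (The rule of [6]).** We use only the main theorem of [6], which applies in particular when no agent has payoff ties. If a pure Nash equilibrium exists, the stochastically stable actions are pure equilibria of maximal welfare. Otherwise they maximize $\alpha\sum_iu_i(a)-\beta g(a)$. Here $\alpha,\beta>0$ are constants of the rule, and $g(a)$ is the largest gain from a unilateral deviation at $a$.

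**Definition 2 (Polyhedral selection).** A selection $\mu$ is *polyhedral* if there are finitely many shift-invariant hyperplanes, called *walls*, such that $\mu$ is constant on each component of their complement. These components are called *cells*. The associated rule is the graph of $F(u)=\langle\mu(u),u\rangle$ off the walls. If recursion (1) meets a wall, it may use the distribution of any adjacent cell.

**Lemma 1** (proof in Appendix E). *The selections of Examples 1–3 are polyhedral. For log-linear learning, every game off the walls is regular, and so is every game with a unique stochastically stable action.*

## 3 Equilibrium selection for stochastic games: a classification

**Definition 3 (Monotone and triangular).** Let $N\subseteq\mathbb R^n$ be a subspace. A vector $\lambda$ is *monotone along $N$* if
$$\lambda\cdot(\tilde v-v)\le\max_a\lambda\cdot(\tilde u(a)-u(a))\tag{2}$$
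whenever $(u,v),(\tilde u,\tilde v)\in\mathcal R$ and $\tilde u(a)-u(a)\in N$ for all $a$. The rule is *triangular* if $\mathbb R^n$ has a basis $\lambda_1,\dots,\lambda_n$ with each $\lambda_k$ monotone along $\{\lambda_1,\dots,\lambda_{k-1}\}^\perp$.

Consider the following elimination procedure. Start with $N_0=\mathbb R^n$. While some nonzero $\lambda\in N_k$ is monotone along $N_k$, set $N_{k+1}=N_k\cap\lambda^\perp$. Call the final subspace $N(\mathcal R)$.

**Theorem 1.** *Let $\mathcal R$ be any rule.*

1. *The differences $\tilde V(s)-V(s)$, over all SGs, states and pairs of solutions, form exactly the subspace $N(\mathcal R)$. Each of its vectors occurs at every discount factor sufficiently close to $1$.*
2. *The rule is decisive if and only if it is triangular.*
3. *Suppose $\mathcal R$ is the graph of a continuous function defined on all games. Then it is triangular if and only if $V_H$ converges as $H\to\infty$ in every SG. In that case the limit is the unique solution.*

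In particular, $N(\mathcal R)$ does not depend on the choices made in the elimination.

For polyhedral selections the conclusion is sharper and holds at every discount factor. Given $\lambda$ and a nonexpansive $W:\mathbb R^A\to\mathbb R$, let $w^*$ be the unique solution of the scalar equation
$$w^*(s)=W(q^*(s,\cdot)),\qquad q^*=\lambda\cdot r+\gamma Pw^*.\tag{3}$$

**Theorem 2.** *Every polyhedral selection $\mu$ is of exactly one of two types.*

**(I) Shapley type.** *There are $\lambda\ne0$ and finitely many $p_{jk}\in\Delta(A)$ such that, off the walls,*
$$\mu(u)=\nabla W(\lambda u),\qquad W(w)=\max_j\min_k\langle p_{jk},w\rangle .$$
*The rule is decisive, and $\|\lambda\cdot V_H-w^*\|\le\gamma^H\|w^*\|$ in every SG. Given $S,P,\gamma$, a solution exists for all $r$ outside finitely many hyperplanes. When it exists, the $H$-stage policy agrees with its stationary policy except in a bounded number of final stages.*

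**(II) Universal type.** *For every $\gamma\in(0,1)$, the following hold.*

- *(a) For each $m$, there is a nonempty open set of SGs with $2nm+1$ states, each having at least $2^m$ solutions.*
- *(b) There is a nonempty open set of SGs with $n+1$ states in which (1) avoids the walls and $\lambda\cdot V_H$ fails to converge for every $\lambda\neq0$.*
- *(c) There is $\delta>0$ such that, for every fixed $\lambda$ with $\|\lambda\|_1=1$, approximating $\lambda\cdot V_H(s)$ within $\delta$ is PSPACE-hard. The input is a state $s$, a horizon $H$ in binary, and rational $P,r$ for which (1) avoids the walls.*

The next two corollaries describe the trade-off that a designer faces. Write $\overline{\mathcal R}$ for the closure of $\mathcal R$.

A rule *respects dominance* if the following holds for some $L>0$. Whenever each agent has an action $a_i^*$ that dominates its other actions by at least $L$, the set $\overline{\mathcal R}$ contains a pair $(u,\langle p,u\rangle)$ with $p(a^*)>2/3$. This covers every shift-invariant choice of Nash or correlated equilibrium, and log-linear learning at any fixed $\epsilon<1$.

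A rule is *unanimous* if $(u,u(a^*))\in\overline{\mathcal R}$ whenever every agent strictly prefers $a^*$ to all other joint actions.

**Corollary 1.** *A rule that respects dominance has $N(\mathcal R)=\mathbb R^n$. In particular, the selections of Examples 1 and 3 are of universal type.*

**Corollary 2.** *A decisive unanimous rule is weighted utilitarian. That is, there is a nonzero $\lambda\ge0$ with $\lambda\cdot v=\max_a\lambda\cdot u(a)$ for all $(u,v)\in\mathcal R$.*

Myerson [17] derives utilitarianism from efficiency and a linearity axiom. Corollary 2 assumes no linearity.

**Example 4 (An intermediate subspace).** Let $F$ be the three-agent Harsanyi–Shapley value [18], whose state-wise version is studied in [19]. It satisfies $\sum_iF_i(u)=\max_a\sum_iu_i(a)$, so $\mathbf 1=(1,1,1)$ is monotone along $\mathbb R^3$. On zero-sum games, $F_i=m_i-\frac13\sum_jm_j$, where $m_i$ is agent $i$'s minimax value against the other two acting jointly.

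Suppose that a nonzero $\lambda\perp\mathbf 1$ were monotone along $\mathbf 1^\perp$. Take $z\ne0$ orthogonal to both $\lambda$ and $\mathbf 1$. Fix an agent $k$ and $b\in A_k$, and compare $u(a)=z\,1\{a_k=b\}$ with the zero game. Then
$$0=\lambda\cdot F(u)=\lambda_k|z_k|+\sum_i\lambda_i\min(z_i,0).$$
So $\lambda_k|z_k|$ does not depend on $k$, and it vanishes because $\lambda$ has entries of both signs. This is impossible, since $\lambda$ and $z$ each have at least two nonzero entries. Hence $N(\mathcal R)=\mathbf 1^\perp$: this rule determines total welfare but can leave its division undetermined.

We now turn to learning. The algorithm below is that of [1] with the stage index removed.

**Algorithm 1 (Stationary actor–critic).** Choose $V^{(0)}$, an integer $t_0\ge0$, and actor states $z^{(0)}(s)=(a^{(0)}(s),\xi^{(0)}(s))$. At iteration $t$, let $P^{(t)}$ be the current estimate of the transition kernel, and put $Q^{(t)}=r+\gamma P^{(t)}V^{(t)}$. For each state $s$:

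1. *Actor.* Draw $z^{(t+1)}(s)\sim K^\epsilon(\cdot\,|\,z^{(t)}(s);Q^{(t)}(s))$.
2. *Critic.* Set
$$V^{(t+1)}(s)=V^{(t)}(s)+\frac{Q^{(t)}(s,a^{(t)}(s))-V^{(t)}(s)}{t_0+t+1}.$$

Let $\pi^{(t)}(s)$ be the empirical distribution of $a^{(0)}(s),\dots,a^{(t-1)}(s)$.

**Theorem 3.**

*(a) Let $B\ge\max\{\|V^{(0)}\|,\|r\|/(1-\gamma)\}$, and let $P^{(t)}\to P$ almost surely. Suppose that on $\{\|u\|\le B\}$ the kernel $K^\epsilon$ is continuous and $|\lambda\cdot F^\epsilon(u)-W(\lambda u)|\le\delta$, with $W$ nonexpansive. Then, almost surely,*
$$\limsup_t\|\lambda\cdot V^{(t)}-w^*\|\le\frac{\delta}{1-\gamma},\qquad \limsup_t\|\lambda\cdot V^{\pi^{(t)}}-w^*\|\le\frac{2\delta}{(1-\gamma)^2}.$$

*(b) Let $P^{(t)}=P$. Suppose that each game $Q^{V^*}(s)$ is regular and has selected payoff $V^*(s)$. For every small enough $\rho>0$, and then every small enough $\epsilon$, the condition $\|V^{(0)}-V^*\|\le\gamma\rho$ implies*
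$$\Pr\big(\|V^{(t)}-V^*\|\le\rho\text{ for all }t\big)\to1\quad\text{as }t_0\to\infty.$$

By Lemma 1 and part (b), each of the $2^m$ solutions in Theorem 2 can permanently trap the log-linear actor–critic at a fixed positive mistake rate.

**Corollary 3.** *The selection of Example 2 is of Shapley type. In any SG, run Algorithm 1 with this rule, with $\epsilon\le1/2$, and with $B>0$ and $P^{(t)}$ as in Theorem 3(a). Almost surely, for every $s$,*
$$\liminf_t\sum_iV_i^{\pi^{(t)}}(s)\ \ge\ \max_\pi\sum_iV_i^\pi(s)-\frac{CB}{(1-\gamma)^2\log(1/\epsilon)},$$
*where $C$ depends only on $n$ and $|A|$.*

This corollary needs no interdependence or genericity assumption.

**Remark 1 (Potential games).** A rule that is not decisive may still work on a restricted class of SGs. In the Markov potential games of [1], the potential obeys a Bellman equation by assumption, and so it supplies the monotone scalar. Requiring only that each $Q$-game be a potential game is not enough, because the games used to prove Corollary 1 are potential games.

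## 4 Proof sketches for Theorems 1 and 2

**Key technical challenge: closing a feedback loop.** Suppose that two solutions differ by $J(s)$. Their $Q$-games then differ by $D(s,a)=\gamma\sum_{s'}P(s'|s,a)J(s')$. Conversely, take finitely many pairs of elements of $\mathcal R$, with input differences $D$ and output differences $J$. They can be assembled into two solutions of one SG if every $D(a)/\gamma$ lies in the convex hull of the outputs. A single violation of (2) amplifies only one direction, and its output need not point where its own inputs lie.

**To gain intuition: one payoff coordinate.** Suppose $J>\max_aD(a)$. After a shift, $\max_aD(a)=-\min_aD(a)=d$, and still $J>d$. Use this pair at one state and the reversed pair at another. The outputs are $\pm J$, so every input divided by $\gamma$ is an average of outputs once $\gamma\ge d/J$.

**Extension to several coordinates.** If no direction is monotone, compactness gives finitely many violations that cover all directions. We form the Minkowski sum of their input sets. Shifts let us place each violation at the face of this polytope that it pushes outward. The outputs then surround the whole polytope, which closes the loop. This use of self-generating sets and supporting half-spaces is inspired by repeated-game theory [20, 21]. Here it is applied to differences of solutions.

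**Polyhedral selections.** The selected payoff can jump across a wall. If all jumps are orthogonal to some $\lambda\ne0$, then $\lambda\cdot F$ is continuous, which gives type (I). Otherwise the jumps span $\mathbb R^n$. An arbitrarily small input then produces an output of fixed size, and we build logic gates from such switches.

## 5 Case study: a continuing stag hunt

Two agents choose Stag or Hare, with $\gamma=1/3$. Hare pays $2$, and hunting Stag alone pays $0$. If both hunt Stag, each receives $3$ and the hunt continues. Any other joint action leads to an absorbing state, where Hare pays $0$ and Stag pays $-1$.

Let $v$ be each agent's value of continuing the hunt. The $Q$-game has potential $0$ at (Hare, Hare), $-2$ at the mismatched profiles, and $v/3-1$ at (Stag, Stag). Log-linear learning therefore gives
$$v\mapsto\begin{cases}2,&v<3,\\ 3+v/3,&v>3.\end{cases}$$
Both $v=2$ and $v=9/2$ are fixed points, and Theorem 3(b) applies to each. With $H$ stages, a terminal value of $2$ yields Hare throughout, while a terminal value of $9/2$ yields Stag throughout. Yet the terminal value carries weight only $3^{-H}$. In contrast, Example 2 gives the contraction $v\mapsto\max\{2,3+v/3\}$.

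**Remark 2 (The best equilibrium does not lift even to two stages).** Consider an undiscounted two-stage game with actions $0$ and $1$. At a second-stage state $X$, both agents receive $2$ at $(0,0)$, $1$ at $(1,1)$, and $0$ otherwise. At the first stage:

- $(0,0)$ pays $5/4$ to each agent and ends the game;
- $(1,1)$ pays $-1/2$ to each agent and ends the game;
- otherwise the agent playing $1$ receives $0$, the other receives $-3$, and play moves to $X$.

Example 3 selects the payoff $2$ at $X$. Action $1$ is then dominant at the first stage, and each agent receives $-1/2$. But playing $(1,1)$ at $X$ supports a Markov perfect equilibrium worth $5/4$ to each.

To meet the assumptions of [1], replace termination by a copy of $X$ with very small payoffs, and rescale the rewards to $[0,1]$. Hence Corollary 6 of [1] does not hold as stated. Our proofs do not use it.

## 6 Conclusions

Among rules that commute with shifts, state-wise selection is unambiguous in all discounted SGs exactly when it reduces to a sequence of scalar Bellman equations. Welfare maximization has this property, and rules that respect dominance do not.

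The negative results assert that bad games exist. They do not say how common such games are in applications. The learning results are asymptotic and update every state at every iteration. Convergence rates remain open here, as does a classification of rules that depend on payoff levels, such as egalitarian selection.

## Appendix A. Proof of Theorem 1

For two elements $(u,v),(\tilde u,\tilde v)$ of $\mathcal R$, write $D=\tilde u-u$ and $J=\tilde v-v$. Suppose that $\lambda$ is monotone along $N$ and that $D$ takes values in $N$. Applying (2) in both orders gives
$$|\lambda\cdot J|\le\|\lambda D\|.\tag{4}$$
By induction on $k$, if $D$ takes values in $N_k$, then $J\in N_k$.

**Step 1: all differences lie in $N(\mathcal R)$.** Let $V,\tilde V$ be solutions whose difference takes values in $N_k$, and let $\lambda$ be monotone along $N_k$. The difference of the $Q$-games also takes values in $N_k$. By (4),
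$$\|\lambda\cdot(\tilde V-V)\|\le\gamma\|\lambda\cdot(\tilde V-V)\|.$$
So $\tilde V-V$ takes values in $N_k\cap\lambda^\perp$, and induction proves the claim. The same argument shows that a triangular rule is decisive.

**Step 2: every $z\in N:=N(\mathcal R)$ occurs.** If $N=\{0\}$, take $(u,v)\in\mathcal R$ and the one-state game with reward $u-\gamma v$, which has the solution $v$.

Now assume $N\ne\{0\}$. Each unit vector $\lambda\in N$ violates (2) for some pair with $D$ taking values in $N$, and hence with $J\in N$. A violation is an open condition on $\lambda$. By compactness there are finitely many pairs $(u_k,v_k),(\tilde u_k,\tilde v_k)$, $k=1,\dots,m$, such that every unit $\lambda\in N$ satisfies
$$\lambda\cdot J_k>\max_a\lambda\cdot D_k(a)\quad\text{for some }k.\tag{5}$$
Define subsets of $N$ by
$$X_k=\{D_k(a):a\in A\},\qquad Y_k=\sum_{l\ne k}X_l,$$
$$C=\operatorname{conv}\sum_kX_k,\qquad C'=\operatorname{conv}\bigcup_k(J_k+Y_k).$$
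Shifting $(\tilde u_1,\tilde v_1)$ by a vector of $N$ preserves (5) and translates $C$. We may therefore assume $z\in C$.

Write $h_X(\lambda)=\max_{x\in X}\lambda\cdot x$. With $k$ as in (5),
$$h_{C'}(\lambda)\ge\lambda\cdot J_k+\sum_{l\ne k}h_{X_l}(\lambda)>\sum_lh_{X_l}(\lambda)=h_C(\lambda).$$
By continuity, the gap is bounded below on the unit sphere of $N$. For all $\gamma$ close to $1$ we thus have $h_C/\gamma\le h_{C'}$ on $N$, that is,
$$C\subseteq\gamma C'.\tag{6}$$

Create a state $s=(k,y)$ for each $k$ and each $y\in Y_k$. Assign to it the two elements
$$(u^s,v^s)=(u_k,v_k),\qquad(\tilde u^s,\tilde v^s)=(\tilde u_k+y,\tilde v_k+y)$$
of $\mathcal R$. Add one more state $s_0$, with the elements $(u_1,v_1)$ and $(u_1+z,v_1+z)$.

Every difference $\tilde u^s(a)-u^s(a)$ lies in $C$. The convex hull of the differences $\tilde v^s-v^s$ contains $C'$. By (6) we can choose probabilities with
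$$\tilde u^s(a)-u^s(a)=\gamma\sum_{s'}P(s'|s,a)(\tilde v^{s'}-v^{s'}).$$
Set
$$r(s,a)=u^s(a)-\gamma\sum_{s'}P(s'|s,a)v^{s'},\qquad V(s)=v^s,\qquad \tilde V(s)=\tilde v^s.$$
Then $Q^V(s)=u^s$ and $Q^{\tilde V}(s)=\tilde u^s$. So $V$ and $\tilde V$ are solutions, and they differ by $z$ at $s_0$. This proves part 1.

If the rule is decisive, part 1 gives $N(\mathcal R)=\{0\}$. The elimination then produces a triangular basis. Together with Step 1, this proves part 2.

**Step 3: backward induction.** We use reward shaping [22]. Given $U:S\to\mathbb R^n$, replace $r(s,a)$ by $Q^U(s,a)-U(s)$. The new $Q$-game at $V$ is the old game $Q^{U+V}(s)$ shifted by $-U(s)$. In the new SG, therefore,
$$V_H=T^HU-U,\tag{7}$$
where $T$ is the old operator.

Suppose $F$ is not triangular, and take an SG with solutions $V\ne\tilde V$. Form two copies of its state set, and let every transition switch copies. Let $U$ equal $V$ on one copy and $\tilde V$ on the other. Then $T$ exchanges the two, so $T^2U=U\ne TU$. By (7), $V_H$ does not converge in the shaped game.

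Conversely, let $F$ be triangular. By (4),
$$\lambda_l\cdot F(u)=F_l(\lambda_1u,\dots,\lambda_lu)$$
for a continuous $F_l$ that is nonexpansive in its last argument. Solving $n$ scalar contraction equations in order gives a solution $V^*$.

Put $e_{l,k}=\|\lambda_l\cdot(V_k-V^*)\|$, and assume $e_{j,k}\to0$ for all $j<l$. In $F_l$, first replace the last argument by its value at $V^*$, and then use continuity in the other arguments. This gives $e_{l,k+1}\le\gamma e_{l,k}+o(1)$, so $e_{l,k}\to0$. Induction on $l$ yields $V_k\to V^*$. ∎

## Appendix B. Proof of Theorem 2

A *crossing* is a game $z$ that lies on exactly one wall. It has two adjacent cells, with distributions $\mu^0$ and $\mu^1$. Its *jump* is $\langle\mu^1-\mu^0,z\rangle\in\mathbb R^n$.

The two types exclude each other, since type (I) is decisive and type (II) is not. We distinguish two cases.

### B.1 The jumps do not span $\mathbb R^n$

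**Structure.** Choose $\lambda\ne0$ orthogonal to all jumps, and put $G=\lambda\cdot F$. Let $u,\tilde u$ be off the walls. After an arbitrarily small change of $\tilde u$, the segment between them meets walls only at crossings.

Along this segment $G$ extends continuously. Its slope in each cell is $\langle p,\lambda(\tilde u-u)\rangle$ for some $p\in\Delta(A)$. Hence
$$G(\tilde u)-G(u)\le\max_a\lambda\cdot(\tilde u(a)-u(a)).\tag{8}$$
So $G$ is Lipschitz and extends to all games, with (8) still valid. It follows that $G(u)=W(\lambda u)$ for a nonexpansive $W$.

On the image of each closed cell under $u\mapsto\lambda u$, the function $W$ equals $\langle p,\cdot\rangle$, where $p$ is that cell's distribution. These images are finitely many full-dimensional polyhedra covering $\mathbb R^A$. A continuous piecewise linear function on Euclidean space is a finite maximum of finite minima of its linear pieces [23]. This gives the formula for $W$. Since $u\mapsto\lambda u$ is an open map, $\mu(u)=\nabla W(\lambda u)$ off the walls.

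**Uniqueness.** The vectors $\lambda\cdot V_H$ are the iterates of the contraction in (3), which gives the stated bound. Any solution has $\lambda\cdot V=w^*$. Its policy is therefore $\nabla W(q^*(s,\cdot))$, and the policy determines $V$.

**Existence.** At each state choose a cell distribution $\pi(s)$ with $\langle\pi(s),q^*(s,\cdot)\rangle=w^*(s)$. If $W$ is linear near $q^*(s,\cdot)$, choose its gradient. Then $\lambda\cdot V^\pi=w^*$. Consequently $V^\pi$ is a solution whenever all the games $Q^{V^\pi}(s)$ are off the walls.

There are finitely many possible $\pi$. For each of them, $r\mapsto Q^{V^\pi}$ is an invertible linear map. The exceptional rewards thus lie in finitely many hyperplanes.

**Long horizons.** If a solution exists, $W$ is linear near each $q^*(s,\cdot)$. For large $k$, the vector $\lambda Q^{V_k}(s)$ lies in that neighborhood. Every cell containing or adjacent to $Q^{V_k}(s)$ then has the solution's distribution. This proves (I).

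### B.2 The jumps span $\mathbb R^n$

Choose crossings $z_1,\dots,z_n$ whose jumps $J_1,\dots,J_n$ form a basis. Let $\mu_j^0,\mu_j^1$ be the distributions on the two sides of $z_j$, and put $f_j=\langle\mu_j^0,z_j\rangle$.

Choose a direction $e_j$ that points transversally from $z_j$ into side $0$, and write
$$e_j(a)=\sum_l\theta_{jl}(a)J_l.$$
Adding one constant to all the $\theta_{jl}(a)$ changes $e_j$ by a shift, which is parallel to the wall. So we may assume $\theta_{jl}(a)\ge0$. Put $\Theta=\max_{j,a}\sum_l\theta_{jl}(a)$.

Let $\ell_j$ be the affine function that vanishes on the wall of $z_j$ and satisfies $\ell_j(z_j+te_j)=t$. Let $\Lambda$ bound the Lipschitz constants of the $\ell_j$. Define
$$c_0=\min_{\|\lambda\|_1=1}\max_j|\lambda\cdot J_j|>0,\qquad \rho=\min\Big\{\frac{c_0}8,\frac1{4\Lambda(2\Theta+1)}\Big\}.$$

A *NOR network* assigns two input gates $x(g),y(g)$ to each gate $g$. It updates a bit vector $b$ by setting $\Phi(b)_g=1$ exactly when $b_{x(g)}=b_{y(g)}=0$.

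**The game.** Given a network and a small $\eta>0$, use the states $(g,j)$, $j=1,\dots,n$, and an absorbing state $o$. At $o$ the reward is a game $z_0$ off the walls, shifted so that $F(z_0)=0$.

From $(g,j)$ under action $a$, move to each of $(x(g),l)$ and $(y(g),l)$ with probability $\eta\theta_{jl}(a)$. Add these probabilities if $x(g)=y(g)$. The remaining probability goes to $o$. The reward is
$$r((g,j),a)=z_j(a)-\tfrac12\gamma\eta\,e_j(a)-2\gamma\eta\sum_l\theta_{jl}(a)f_l.$$

Encode a bit vector $b$ by $U^b(g,j)=f_j+b_gJ_j$ and $U^b(o)=0$. Let $\mathcal B^b$ be the closed box of all $V$ within $\rho$ of $U^b$ at the gate states and within $\eta\rho$ of it at $o$. These boxes are disjoint.

**Lemma 2.** *There are $\eta,\kappa>0$, independent of the network, with the following property. For $V\in\mathcal B^b$, each $Q^V(s)$ lies in a cell determined by $b$ and $s$, and $TV\in\mathcal B^{\Phi(b)}$. This remains true if each reward changes by at most $\kappa$ and each transition row changes by at most $\kappa$ in $\ell_1$.*

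*Proof.* For $V\in\mathcal B^b$, substitution gives
$$Q^V(g,j)=z_j+\gamma\eta\big(b_{x(g)}+b_{y(g)}-\tfrac12\big)e_j+E,\qquad\|E\|\le\gamma\eta\rho(2\Theta+1).$$
Hence $\ell_j(Q^V(g,j))/(\gamma\eta)$ is within $1/4$ of $b_{x(g)}+b_{y(g)}-\frac12$. The game therefore lies on side $\Phi(b)_g$ of the wall.

Its distance from $z_j$ is $O(\eta)$. Choose $\eta$ so that $2\eta\Theta<1$, and so that this distance is less than both $\rho/2$ and half the distance from $z_j$ to any other wall. Then $(TV)(g,j)$ is within $\rho/2$ of $U^{\Phi(b)}(g,j)$.

At $o$, the $Q$-game is a shift of $z_0$, and $\|(TV)(o)\|=\gamma\|V(o)\|\le\gamma\eta\rho$.

Each of these conclusions has positive slack that does not depend on the network. The boxes are uniformly bounded, so a perturbation of size $\kappa$ changes $Q^V$ by $O(\kappa)$ uniformly. A small $\kappa$ therefore preserves the conclusions. ∎

**Proof of (a).** Take $m$ disjoint pairs of gates, in which each gate has the other as both of its inputs. This network has $2^m$ fixed points. For each fixed point $b$, Lemma 2 makes $T$ an affine $\gamma$-contraction of $\mathcal B^b$ into itself. Each of these boxes contains a solution, also after perturbation.

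**Proof of (b).** Take a single gate with itself as both inputs, so that its bit alternates. Shape the rewards by $U^b$ for either bit $b$, as in (7). For each $\lambda$ with $\|\lambda\|_1=1$, there is a state where consecutive values of $\lambda\cdot V_H$ differ by at least $c_0-2\rho>0$. Shaping by a fixed vector is a homeomorphism in $(P,r)$, so this holds on an open set.

**Proof of (c).** Computing a given bit of $\Phi^H(b)$, with $H$ in binary, is PSPACE-hard. We recall the standard reduction. Store each bit of a polynomial-space machine's configuration together with its complement. One machine step is then a layered AND/OR circuit of polynomial size, and each of its layers can be replaced by two NOR layers. Identify the output layer with the input layer, and let halting configurations be fixed. After exponentially many passes, a designated gate holds the answer.

Build the SG for this network, and shape it by $U^b$. By Lemma 2 and (7),
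$$\big\|V_H(g,j)-(\Phi^H(b)_g-b_g)J_j\big\|\le\rho.$$
Choose $j$ with $|\lambda\cdot J_j|\ge c_0$. An approximation of $\lambda\cdot V_H(g,j)$ within $\delta=c_0/4$ then reveals the bit.

The rewards and probabilities come from a finite list that does not depend on the network. Each transition row has at most $2n+1$ nonzero entries. By the robustness in Lemma 2, the list can be replaced by fixed rationals, so the reduction takes polynomial time. ∎

## Appendix C. Proof of Corollaries 1 and 2

If $\lambda$ is monotone along $\mathbb R^n$, then (4) extends to $\overline{\mathcal R}$. In particular, on $\overline{\mathcal R}$,
$$\lambda u=\lambda\tilde u\ \Longrightarrow\ \lambda\cdot v=\lambda\cdot\tilde v.\tag{9}$$

**Corollary 1.** Let $\lambda\ne0$, and relabel the agents so that $\lambda_1\ne0$. Fix $a_1^*\in A_1$ and $b\in A_2$, and put
$$w(a)=L\lambda_1\big(1\{a_1=a_1^*\}+1\{a_2=b\}\big).$$
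For any $a_{-1}^*$, define
$$u_i(a)=L\,1\{a_i=a_i^*\}\quad(i\ge2),\qquad u_1=\frac{1}{\lambda_1}\Big(w-\sum_{i\ge2}\lambda_iu_i\Big).$$
Then $\lambda u=w$, and each $a_i^*$ dominates by $L$.

Take $p$ as in the definition of respecting dominance. The number $\langle p,w\rangle/(L\lambda_1)$ exceeds $4/3$ if $a_2^*=b$, and is below $4/3$ otherwise. This violates (9). So no nonzero vector is monotone along $\mathbb R^n$, and $N(\mathcal R)=\mathbb R^n$.

Examples 1 and 3 select a strictly dominant profile when there is one. Indeed, it is the only recurrent state of best-response dynamics and the only pure equilibrium. Games off the walls are dense, so both rules respect dominance. By Theorem 1 they are not decisive, and so they are of type (II). ∎

**Corollary 2.** By Theorem 1, some $\lambda\ne0$ satisfies (9). Suppose that it has entries of both signs. Then some strictly positive vector $z$ has $\lambda\cdot z=0$.

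Take a game $u$ with $\lambda u$ nonconstant. Adding a large multiple of $z$ to $u(a^*)$ makes $a^*$ unanimously best without changing $\lambda u$. By (9), $\lambda\cdot u(a^*)$ does not depend on $a^*$, a contradiction.

So we may assume $\lambda\ge0$ and $\sum_i\lambda_i=1$. Given $(u,v)\in\mathcal R$, let $\tilde u$ be the game in which every agent has payoff $\lambda u$. By unanimity and closure, $\overline{\mathcal R}$ assigns to $\tilde u$ its maximal common payoff. Now (9) gives $\lambda\cdot v=\max_a\lambda\cdot u(a)$. ∎

## Appendix D. Proof of Theorem 3 and Corollary 3

**An averaging estimate.** We use the standard Poisson-equation decomposition. The critic satisfies
$$V^{(t)}(s)=\frac{t_0V^{(0)}(s)+\sum_{\tau<t}F^\epsilon(Q^{(\tau)}(s))}{t_0+t}+R_t(s),\tag{10}$$
where
$$(t_0+t)R_t(s)=\sum_{\tau<t}\big[Q^{(\tau)}(s,a^{(\tau)}(s))-F^\epsilon(Q^{(\tau)}(s))\big].$$

Fix $s$ and omit it from the notation. Let $\mathcal K$ be a compact set of games on which $K^\epsilon$ is continuous. Let $\Pi_u$ be the matrix whose rows all equal the stationary law of $K_u^\epsilon$. Since there is one recurrent class, $\Pi_u$ and $(I-K_u^\epsilon+\Pi_u)^{-1}$ are continuous on $\mathcal K$. So there is a bounded function $h(z;u)$, with a modulus of continuity $\omega$ in $u$, such that
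$$h(z;u)-(K_u^\epsilon h)(z;u)=u(a)-F^\epsilon(u),\qquad z=(a,\xi).$$

As long as $Q^{(0)},\dots,Q^{(t-1)}\in\mathcal K$, summing this identity gives
$$(t_0+t)R_t=M_t+h(z^{(0)};Q^{(0)})-h(z^{(t)};Q^{(t-1)})+\sum_{\tau=1}^{t-1}\big[h(z^{(\tau)};Q^{(\tau)})-h(z^{(\tau)};Q^{(\tau-1)})\big].\tag{11}$$
Here
$$M_t=\sum_{\tau<t}\big[h(z^{(\tau+1)};Q^{(\tau)})-(K^\epsilon_{Q^{(\tau)}}h)(z^{(\tau)};Q^{(\tau)})\big].$$
Stopped on leaving $\mathcal K$, this is a martingale with bounded increments. Azuma's inequality gives a constant $c'>0$ such that, for all $x>0$,
$$\Pr\big(\|M_t\|>x(t_0+t)\big)\le2n\,e^{-c'x^2(t_0+t)}.\tag{12}$$

**Part (a).** By induction, $\|V^{(t)}\|\le B$ and $\|Q^{(t)}\|\le B$ for all $t$. Also $Q^{(t)}-Q^{(t-1)}\to0$ almost surely. By (11), (12) and the Borel–Cantelli lemma, $R_t\to0$ almost surely.

Put $e=\limsup_t\|\lambda\cdot V^{(t)}-w^*\|$. Then $\limsup_t\|\lambda\cdot Q^{(t)}-q^*\|\le\gamma e$. Equation (10) gives $e\le\gamma e+\delta$, which is the first bound.

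Up to $o(1)$, the number $\lambda\cdot V^{(t)}(s)$ is the average of $\lambda\cdot Q^{(\tau)}(s,a^{(\tau)}(s))$ over $\tau<t$. Hence
$$\limsup_t\big|\langle\pi^{(t)}(s),q^*(s,\cdot)\rangle-w^*(s)\big|\le(1+\gamma)e.$$
The expression on the left is the Bellman residual of $w^*$ under $\pi^{(t)}$. Dividing by $1-\gamma$ gives the second bound.

**Part (b).** At state $s$, let $\mathcal K$ be the closed $\rho$-ball around $Q^{V^*}(s)$. Take $\rho$ small enough that these balls lie in the neighborhoods given by regularity. For small $\epsilon$, we then have $\|F^\epsilon-F\|\le(1-\gamma)\rho/2$ on them.

Until $V^{(t)}$ leaves the $\rho$-ball around $V^*$, the steps of $Q^{(t)}$ are $O(1/t_0)$. After division by $t_0+t$, the terms of (11) other than $M_t$ are therefore at most $O(1/t_0)+\omega(O(1/t_0))$. Sum (12) over $t$ and $s$. With probability tending to $1$ as $t_0\to\infty$, we get $\|R_t\|\le(1-\gamma)\rho/2$ up to and including the exit time.

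On this event, (10) gives
$$\|V^{(t)}-V^*\|\le\gamma\rho+\tfrac12(1-\gamma)\rho+\tfrac12(1-\gamma)\rho=\rho$$
at the exit time. So no exit occurs. ∎

**Corollary 3.** The kernel of Example 2 is continuous in $u$. It has one recurrent class, because every state leads to every all-discontent state. Constants $C$ below depend only on $n$ and $|A|$.

Put $\beta(a)=\epsilon^{\sum_i(1-\bar u_i(a))}$, and let $a^*$ maximize welfare. In the stationary chain, define:

- $x(a)$, the mass of the state with action $a$ and all agents content;
- $y$, the total mass of the states with a discontent agent;
- $\phi$, the probability that the joint action changes in one step.

When some agent is discontent, the action changes with probability at least $1/2$. Hence $y\le2\phi$. The exit probability of an all-content state lies in $[\epsilon^c,n\epsilon^c]$.

Consider a sojourn at $a$ that begins with a change of action, and draw all its mood coins in advance. The probability that every agent's coin has succeeded within $k$ steps is at most $k^n\beta(a)$. If this first happens at step $k$, the sojourn lasts that long with conditional probability at most $2^{1-k}$. Summing over $k$, the sojourn reaches the all-content state with probability at most $C\beta(a)$. Balancing entries and exits gives
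$$x(a)\le C\phi\,\beta(a)\epsilon^{-c}.$$

After any change of action, all agents are discontent with probability at least $(1-2^{-1/4})^n$. The next state is then $a^*$ with all agents content, with probability $\beta(a^*)/|A|$. Hence
$$1\ge x(a^*)\ge C^{-1}\phi\,\beta(a^*)\epsilon^{-c}.$$

Write $d(a)=\sum_i(\bar u_i(a^*)-\bar u_i(a))$. The two estimates give
$$x(a)\le C\epsilon^{d(a)},\qquad y\le C\epsilon^{c-3n/4}\le C\epsilon^{n/4}.\tag{13}$$
So, away from welfare ties, the selection is the welfare maximizer. This is type (I), with $\lambda=\mathbf 1$ and $W=\max$.

Since $d\,\epsilon^{d}\le1/\log(1/\epsilon)$ for $d\ge0$, (13) bounds the stationary welfare loss by $CB/\log(1/\epsilon)$ uniformly on $\{\|u\|\le B\}$. For this $\lambda$ and $W$, the vector $w^*$ is the optimal welfare. Theorem 3(a) completes the proof. ∎

## Appendix E. Proof of Lemma 1

**Example 1.** By the Markov chain tree theorem [24], the stationary mass of $a$ is proportional to the sum, over spanning trees directed toward $a$, of the products of their transition probabilities.

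A move of agent $i$ from $a$ to $a'\ne a$ has resistance
$$R=\max_bu_i(b,a_{-i})-u_i(a').$$
Away from payoff ties, its probability is $(1/n+o(1))\epsilon^R$, locally uniformly in $u$. On each region cut out by the payoff ties, $R$ is a shift-invariant linear form. So is the total resistance of each tree.

Take as walls the payoff ties and the zero sets of all nonzero differences of these tree forms. On a cell, the set of trees of least resistance is fixed. Then $\mu^\epsilon(a)$ converges locally uniformly to the fraction of those trees that are rooted at $a$.

For every $u$, the transition probability lies between $\epsilon^R/(n|A|)$ and $\epsilon^R$, and $R$ is continuous in $u$. If all trees of least resistance have the same root, the same holds nearby with a uniform gap. Such a game is therefore regular.

**Example 2.** By (13), the welfare ties serve as walls.

**Example 3.** Begin with the payoff ties, the welfare ties, and the ties between distinct unilateral gains. On each resulting region, the set of pure equilibria is fixed, and each score $\alpha\sum_iu_i(a)-\beta g(a)$ is linear.

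The difference between the scores of $a\neq a'$ is shift-invariant. It is also a nonzero form. To see this, choose $i$ with $a_{-i}\ne a'_{-i}$. Adding a function of the others' actions to $u_i$ can change the welfare difference while leaving all gains unchanged. Once the zero sets of these forms are added as walls, the selected action is unique and constant on each cell. ∎
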